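\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent\textbf{Proof:}\ }{\hfill$\square$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\def \x {\mathbf{x}}
\def \w {\mathbf{w}}
\def \p {\mathbf{p}}
\def \q {\mathbf{q}}
\def \cL {\mathcal{L}}
\def \Reg {\mathrm{Reg}}

\title{A Short Proof of the MIMLfast Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MIMLfast learns from multi-instance multi-label data by running stochastic gradient descent on a bilinear ranking model. Huang, Gao and Zhou stated that, with suitable initial values and step sizes, its loss over $T$ iterations exceeds the optimum by at most $B\sqrt{T}$, for an explicit constant $B$. In this paper we prove the bound in a few lines, for every given sequence of losses and with a smaller constant. The proof starts the iteration at an optimum and bounds how far one prediction can move. The same estimate covers the model-dependent sampling of MIMLfast, when the optimum selects its own key instances and violated labels. The result is an existence statement, and three examples show its limits: the initial value has to depend on the losses; the step size $1/\sqrt{t}$ of the original argument can fail from every initial value; and if the optimum is evaluated on the selections generated by the run itself, the bound can fail for all initial values and all step sizes.

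\medskip
\noindent\emph{Key words:} multi-instance multi-label learning, MIMLfast, regret, initialization, key instance
\end{abstract}

\section{Introduction}
In multi-instance multi-label learning (MIML), a training example is a bag of feature vectors together with a set of labels \cite{ZZHL12}. An image, for instance, is a bag of regions annotated with the objects it shows. The MIMLfast approach of Huang, Gao and Zhou \cite{HGZ13} makes such problems tractable at scale. It maps all instances into one low-dimensional space, scores them there with linear models, and trains both layers by stochastic gradient descent (SGD).

Theorem 1 of \cite{HGZ13} asserts that initial values and step sizes can be chosen so that the regret of this procedure is at most $B\sqrt{T}$. The argument there, which is the only one known to us, splits the regret into two sums. The first is handled by convexity in the label weights and a telescoping sum, with step size $1/\sqrt{t}$. The second, which carries the non-convexity, is cut at time $\sqrt{T}$, and its bound is attributed to the choice of initial values without a derivation.

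In this paper we observe that the freedom of choice in the statement already gives the whole bound. If SGD starts at an optimum and the step sizes have a small sum, then no prediction moves far, and so no loss moves far. This needs neither convexity of the loss nor a splitting of the regret, and it yields the constant $B$ with room to spare.

Two points about the scope should be clear from the outset. First, our initial value is chosen with knowledge of the losses, so the result gives no guarantee for the random initialization used in practice. We show that dependence on the losses is unavoidable. Second, MIMLfast uses its current model to select the instances and labels that enter each loss, and \cite{HGZ13} does not say how this interacts with the choice of initial value. The statement therefore has three readings, and we settle each of them.
\begin{itemize}
\item The losses are given functions, as they are treated in the original argument. Then the bound holds (Theorem~\ref{thm:main}).
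\item The random draws are given, and both the iterates and the optimum make their own selections. Then the bound holds (Theorem~\ref{thm:sampling}).
\item The iterates make the selections, and the optimum is evaluated on these afterwards. Then the statement is false (Proposition~\ref{prop:frozen}).
\end{itemize}

Section 2 contains the proof and Section 3 the counterexamples, on which the proof does not rely. Earlier work is discussed in Section 4, and Section 5 concludes.

\section{The Regret Bound}
We first recall the model of \cite{HGZ13}. There are $L$ labels, each with $K$ sub-concepts. The parameter $\theta$ consists of an $m\times d$ matrix $W$ (written $W_0$ there) and vectors $\w_{l,k}\in\mathbb{R}^m$. The predictions on an instance $\x$ and on a bag $X$ are
\[
f_{l,k}(\x)=\w_{l,k}^\top W\x,\qquad f_l(X)=\max_{\x\in X,\ 1\le k\le K}f_{l,k}(\x).
\]
Norms are Euclidean for vectors and Frobenius for matrices, and all instances satisfy $\|\x\|\le1$. The feasible set $\Theta$ consists of the parameters for which every $\w_{l,k}$ and every column of $W$ has norm at most $C$. In particular, $\|W\|\le C\sqrt d$. We put
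\[
H=\sum_{i=1}^L\frac1i,\qquad B=4+(d+2\sqrt d)C^2H.
\]

Iteration $t$ works on a \emph{selection}: two different labels $y$ and $\bar y$, sub-concepts $k$ and $\bar k$, instances $\x_t$ and $\bar\x_t$, and a weight $S_t\in[0,H]$. All of these may vary with $t$. The loss of the iteration is
\begin{equation}\label{eq:loss}
\cL_t(\theta)=S_t\big(1+f_{\bar y,\bar k}(\bar\x_t)-f_{y,k}(\x_t)\big)_+ .
\end{equation}
If $\cL_t(\theta^t)=0$, nothing changes. Otherwise SGD sets
\begin{align}
W^{t+1}&=W^t-\gamma_tS_t\big(\w^t_{\bar y,\bar k}\bar\x_t^\top-\w^t_{y,k}\x_t^\top\big),\label{eq:W}\\
\w^{t+1}_{y,k}&=\w^t_{y,k}+\gamma_tS_tW^t\x_t,\qquad
\w^{t+1}_{\bar y,\bar k}=\w^t_{\bar y,\bar k}-\gamma_tS_tW^t\bar\x_t,\label{eq:w}
\end{align}
and then rescales to length $C$ any weight vector or column that has become longer than $C$. We number the iterations from $1$ to $T$, so that $\theta^1\in\Theta$ is the initial value, and write $\Gamma=\sum_{t=1}^T\gamma_t$ for the sum of the step sizes. Denoting by $f^t$ the predictions of $\theta^t$, we have the following lemma, which holds however the selections are made.

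\begin{lemma}\label{lem:drift}
$|f^t_{l,k}(\x)-f^1_{l,k}(\x)|\le(d+2)C^2H\Gamma$ for all $l$, $k$, $\|\x\|\le1$ and $t\le T+1$.
\end{lemma}
\begin{proof}
By Eqs.~\ref{eq:W} and \ref{eq:w}, iteration $s$ moves $W$ by at most $2\gamma_sHC$ and each weight vector by at most $\gamma_sHC\sqrt d$. Rescaling is the projection onto a ball that contains the previous value, so it does not lengthen these moves. Hence
\begin{align*}
|f^t_{l,k}(\x)-f^1_{l,k}(\x)|
&\le\|\w^t_{l,k}-\w^1_{l,k}\|\,\|W^t\|+\|\w^1_{l,k}\|\,\|W^t-W^1\|\\
&\le\Gamma HC\sqrt d\cdot C\sqrt d+C\cdot2\Gamma HC,
\end{align*}
which is the stated bound.
\end{proof}

We can now prove Theorem 1 of \cite{HGZ13}, with both choices made explicit. The optimum below exists because $\Theta$ is compact and the losses are continuous.

\begin{thm}\label{thm:main}
Let $\cL_1,\dots,\cL_T$ be any losses of the form in Eq.~\ref{eq:loss}, and let $\theta^*$ minimize $\sum_{t=1}^T\cL_t$ over $\Theta$. Choose $\theta^1=\theta^*$ and any positive step sizes with $\Gamma\le1/(2H\sqrt T)$. Then
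\[
\sum_{t=1}^T\cL_t(\theta^t)-\sum_{t=1}^T\cL_t(\theta^*)\le(d+2)C^2H\sqrt T\le B\sqrt T.
\]
\end{thm}
\begin{proof}
The loss $\cL_t$ involves two predictions, the hinge is $1$-Lipschitz, and $S_t\le H$. So Lemma~\ref{lem:drift} gives
\[
\cL_t(\theta^t)-\cL_t(\theta^*)\le2H\cdot(d+2)C^2H\Gamma\le(d+2)C^2H/\sqrt T,
\]
and it remains to sum over $t$.
\end{proof}

For example, one may take $\gamma_t=1/(2HT^{3/2})$ or $\gamma_t=1/(4HT\sqrt t)$. The bound is unchanged if the sums run from $0$ to $T$, since the term of the initial value is zero.

We next turn to the way MIMLfast makes its selections. At iteration $t$ it draws a training bag $X$, a relevant label $y$, and candidates $\bar y_1,\dots,\bar y_{|\bar Y|}$ from the set $\bar Y$ of irrelevant labels. These draws do not depend on the model, and we may regard the whole list as drawn in advance. Candidate $i$ is \emph{violated} at $\theta$ if
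\[
h_i(\theta)=1+f_{\bar y_i}(X)-f_y(X)>0.
\]
The algorithm takes $\bar y=\bar y_v$, where $v$ is the first violated candidate. It selects the \emph{key instances} and sub-concepts that attain $f_y(X)$ and $f_{\bar y}(X)$, and uses the weight $S_{\bar Y,v}=\sum_{i=1}^{\lfloor|\bar Y|/v\rfloor}1/i\le H$. Thus a model $\theta$ that makes its own selection incurs the loss
\[
\ell_t(\theta)=
\begin{cases}
S_{\bar Y,v}\,h_v(\theta)&\text{if $v$ is the first candidate violated at $\theta$,}\\
0&\text{if no candidate is violated at $\theta$.}
\end{cases}
\]
The function $\ell_t$ is determined by the draws alone, and $\ell_t(\theta^t)=\cL_t(\theta^t)$ along a run. Although $\ell_t$ can be discontinuous, Lemma~\ref{lem:drift} still suffices.

\begin{thm}\label{thm:sampling}
Start MIMLfast at any $\theta^*\in\Theta$. There are positive step sizes, depending only on $\theta^*$, $T$ and the learning problem, such that for every outcome of the draws
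\[
\sum_{t=1}^T\ell_t(\theta^t)-\sum_{t=1}^T\ell_t(\theta^*)\le(d+2)C^2H\sqrt T.
\]
\end{thm}
\begin{proof}
Put $\delta=2(d+2)C^2H\Gamma$. Take $\Gamma\le1/(2H\sqrt T)$ so small that $\delta$ is below each of the finitely many positive values that $h_i(\theta^*)$ can take on the training set. A maximum of predictions moves no more than the predictions do, so $|h_i(\theta^t)-h_i(\theta^*)|\le\delta$ by Lemma~\ref{lem:drift}. In particular, every candidate violated at $\theta^*$ is violated at $\theta^t$.

Suppose $v$ is the first candidate violated at $\theta^t$. Then either $v$ is also the first one violated at $\theta^*$, or $h_v(\theta^*)\le0$. In both cases $S_{\bar Y,v}h_v(\theta^*)\le\ell_t(\theta^*)$, and therefore $\ell_t(\theta^t)\le\ell_t(\theta^*)+H\delta$. This inequality is trivial if no candidate is violated at $\theta^t$. Summing it over $t$ gives the bound.
\end{proof}

Given the draws, choose $\theta^*$ so that $\sum_t\ell_t(\theta^*)$ is within $4$ of its infimum over $\Theta$. Theorem~\ref{thm:sampling} then gives
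\[
\sum_{t=1}^T\ell_t(\theta^t)-\inf_{\theta\in\Theta}\sum_{t=1}^T\ell_t(\theta)\le4+(d+2)C^2H\sqrt T\le B\sqrt T.
\]

\section{Counterexamples to Stronger Statements}
\subsection{Settings}
Throughout this section we write
\[
\Reg_T=\sum_{t=1}^T\cL_t(\theta^t)-\min_{\theta\in\Theta}\sum_{t=1}^T\cL_t(\theta).
\]
The restriction of the minimum to $\Theta$ is implicit in \cite{HGZ13}, and it is needed. Indeed, let $m=d=1$ and $C=1/2$, and repeat one selection with $\x_t=\bar\x_t=S_t=1$. Every feasible model loses at least $1/2$ per iteration, while an unconstrained one can lose nothing.

In the three examples below $m=K=C=1$. Every coordinate of $\theta$ then lies in $[-1,1]$, rescaling is clipping, and we write $w_l$ for $\w_{l,1}$. The first two examples are in the setting of Theorem~\ref{thm:main}. The third runs the training loop of Algorithm 1 in \cite{HGZ13}.

\subsection{Initial Value}
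We first show that no initial value serves all loss sequences, even if the step sizes are tuned afterwards.

\begin{prop}\label{prop:init}
Let $d=1$ and $L=2T$, so that $B\sqrt T=O(\sqrt T\log T)$. For every initial value there is a loss sequence on which $\Reg_T\ge T-2$ for all step sizes.
\end{prop}
\begin{proof}
Number the labels so that $w^1_1\le\dots\le w^1_{2T}$. At iteration $t$ take $y=2t$, $\bar y=2t-1$ and $\x_t=\bar\x_t=S_t=1$. Neither label has been used before, so $\cL_t(\theta^t)\ge1-(w^1_{2t}-w^1_{2t-1})$. These gaps add up to at most $2$. On the other hand, the model with $W=1$, $w_{2t}=1$ and $w_{2t-1}=0$ for all $t$ has no loss.
\end{proof}

\subsection{Step Size}
The argument in \cite{HGZ13} sets $\gamma_t=1/\sqrt t$ and then appeals to a choice of initial values. The next example shows that it cannot be completed with this step size. The two-phase sequence follows an idea of Orabona and P\'al for mirror descent \cite{OP18}.

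\begin{prop}\label{prop:step}
Let $d=1$, $L=2$, $\gamma_t=1/\sqrt t$ and $T=3n$ with $n\ge144$. There is a loss sequence on which $\Reg_T\ge T/3$ for all initial values.
\end{prop}
\begin{proof}
Always take $y=1$, $\bar y=2$, $S_t=1$ and $\bar\x_t=0$. Let the scalar instance $x_t$ be $-1$ for $2\le t\le n$ and $1$ otherwise. Then $\cL_t=1-x_tw_1W$ on $\Theta$. Since $\gamma_1x_1=1$, the first iteration sets both $w_1$ and $W$ to the clipped value of $w_1+W$, unless $w_1W=1$, in which case they are equal already. From then on they share a value $z_t$, and $|z_{t+1}|\le(1+\gamma_tx_t)|z_t|\le e^{\gamma_tx_t}|z_t|$. For $n<t\le3n$, comparison with integrals gives
\[
|z_t|\le\exp\Big(-\sum_{s=2}^n\frac1{\sqrt s}+\sum_{s=n+1}^{3n}\frac1{\sqrt s}\Big)
\le e^{3-(4-2\sqrt3)\sqrt n}\le e^{3-\sqrt n/2}.
\]
The total loss is thus at least $(n-1)+2n(1-e^{6-\sqrt n})\ge3n-2$, whereas the model with $w_1=W=1$ loses $2n-2$.
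\end{proof}

\subsection{Key Instance Selection}
Finally, suppose that the run selects the key instances, and that the optimum is computed afterwards for the resulting functions $\cL_t$. Starting at the optimum is now circular, and in fact no choice works.

\begin{prop}\label{prop:frozen}
Let $d=L=2$. There is a training set with a single bag on which the losses $\cL_t$ generated by MIMLfast satisfy $\Reg_T\ge T/100$ for every $T$, all initial values, all step sizes and all ways of breaking ties.
\end{prop}
\begin{proof}
Let $\p=(11,-2)^\top$ and $\q=(1,3)^\top$. The bag is $\{\p/20,\q/20\}$, with label $1$ relevant and label $2$ irrelevant, so the weight $S_{\bar Y,v}$ is $1$. If $\theta^t$ selects the key instances $\mathbf a/20$ for label $1$ and $\mathbf b/20$ for label $2$, then
\[
\cL_t(\theta)=\big(1-g(\theta)/20\big)_+,\qquad g(\theta)=w_1W\mathbf a-w_2W\mathbf b.
\]
Let $\theta'$ have $W=(1,1)$, $w_1=1$, $w_2=-1$, and let $\theta''$ have $W=(1,-1)$, $w_1=w_2=1$. We claim the following values.
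\begin{center}
\begin{tabular}{l|cccc}
\hline
$(\mathbf a,\mathbf b)$ & $(\p,\p)$ & $(\p,\q)$ & $(\q,\p)$ & $(\q,\q)$\\
\hline
$g(\theta')$ & $18$ & $13$ & $13$ & $8$\\
$g(\theta'')$ & $0$ & $15$ & $-15$ & $0$\\
$0.9\,g(\theta')+0.1\,g(\theta'')$ & $16.2$ & $13.2$ & $10.2$ & $7.2$\\
\hline
upper bound on $g(\theta^t)$ & $13$ & $13$ & $8$ & $7$\\
\hline
\end{tabular}
\end{center}
Only the last row needs an argument. At $\theta^t$ write $W=(u_1,u_2)$, $\alpha=W\p$ and $\beta=W\q$. Then $|\alpha|\le13$, $|\beta|\le4$ and $|\alpha+\beta|=|12u_1+u_2|\le13$. By the definition of key instances,
\[
g(\theta^t)=\max(w_1\alpha,w_1\beta)-\max(w_2\alpha,w_2\beta).
\]
\begin{itemize}
\item If $\alpha\beta\le0$, the second maximum is nonnegative, so $g(\theta^t)\le13$. If $\alpha\beta>0$, then $g(\theta^t)\le\max(|\alpha|,|\beta|)+\min(|\alpha|,|\beta|)=|\alpha+\beta|\le13$.
\item If $\mathbf a=\q$, then $g(\theta^t)\le(w_1-w_2)\beta\le8$.
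\item If $\mathbf a=\mathbf b=\q$, then $w_1(\beta-\alpha)$ and $w_2(\beta-\alpha)$ are both nonnegative. When $\alpha\ne\beta$, this forces $|w_1-w_2|\le1$, so $g(\theta^t)\le4$. When $\alpha=\beta$, we have $u_1=u_2/2$ and $|\beta|\le7/2$, so $g(\theta^t)\le7$.
\end{itemize}
All entries of the table are below $20$. Hence label $2$ is violated at every iteration, and the hinge is active at all three models. The last two rows differ by at least $0.2$, which gives
\[
\cL_t(\theta^t)\ge0.9\,\cL_t(\theta')+0.1\,\cL_t(\theta'')+1/100.
\]
We sum over $t$ and note that the total losses of $\theta'$ and $\theta''$ are both at least the minimum.
\end{proof}

\section{Related Work}
The algorithm, the statement of the bound and the constant $B$ are due to Huang, Gao and Zhou \cite{HGZ13}, whose sampling of violated labels builds on Weston et al.\ \cite{WBU11}. The convex half of their argument follows the analysis of online gradient descent by Zinkevich \cite{Z03}. Our proof uses no result from these papers.

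Lemma~\ref{lem:drift} is a routine Lipschitz estimate, and we claim no novelty for the idea that a learner placed at the optimum has little regret if it hardly moves. Zheng \cite{Z26} notes its zero-step form in passing, in a paper that proves linear regret for Oja's algorithm. Garber \cite{G19} used a warm start to obtain regret bounds for non-convex online PCA. Our contribution is to show that this idea proves the bound of \cite{HGZ13} with its constant, that it survives the discontinuous sampling, and that the stronger statements of Section 3 fail.

The difference between Theorem~\ref{thm:sampling} and Proposition~\ref{prop:frozen} is analogous to that between policy regret and ordinary regret, studied by Arora et al.\ \cite{ADT12}. Suggala and Netrapalli \cite{SN19} show that deterministic learners suffer linear regret against adaptively chosen non-convex losses. In Proposition~\ref{prop:frozen} the role of the adversary is played by the algorithm's own selection rule on one fixed bag. Barakat et al.\ \cite{BKPPV26} give linear lower bounds for gradient descent even when the losses are convex after a change of variables. Proposition~\ref{prop:step} combines the idea of \cite{OP18} with the known fact that gradient descent on a squared parameter acts multiplicatively \cite{AW20}.

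\section{Conclusion}
The regret bound of MIMLfast asserts that good initial values and step sizes exist. For any given losses, it follows from one estimate on the movement of a prediction, and the same estimate handles the algorithm's sampling when every model makes its own selections. The bound can fail when the optimum inherits the selections of the run, and it does not explain why MIMLfast works well from a random start. Finding conditions on the data that give such a guarantee is a natural question for future work.

\end{document}
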